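# Cycle Lemmas for the XBWT with Applications to Counting Tries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The XBWT stores a trie of $n$ nodes as a binary matrix with one row per symbol and one column per node. By a known count, exactly one in $n$ of the matrices with the same row sums $n_c$ is an XBWT. For columns listed in pre-order, this ratio is explained by rotating the matrix, but that argument fails for the co-lexicographic order of the XBWT. We ask how the XBWTs are placed among the other matrices. We first give an explicit bijection between all these matrices and the tries with a marked node. We then prove that the ratio $1/n$ comes from a much finer law: counted by inversions, the XBWTs have generating function $\frac{1}{1+q+\dots+q^{n-1}}\prod_c\binom{n}{n_c}_q$. As a consequence, a tree statistic that gives the Carlitz–Riordan $q$-Catalan numbers in lexicographic order gives those of MacMahon in co-lexicographic order. The proof rests on an erasure lemma for the cycles of a matrix. The same lemma counts by inversions the tries with given $k$-th order statistics, for every $k$, and yields the exact worst-case entropy of these classes.

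## 1 Introduction

A trie with $n$ nodes over $\sigma$ symbols can be written as a $\sigma\times n$ binary matrix whose columns list the labels leaving each node. Let $\mathcal U$ be the set of tries in which each symbol $c$ labels $n_c$ edges, and let $\mathcal M$ be the set of matrices with row sums $n_c$. Prodinger [16] proved that

$$|\mathcal U|=\frac1n\prod_c\binom n{n_c}=\frac{|\mathcal M|}{n}. \tag{1}$$

Carfagna and Tosoni [1] base their worst-case trie entropy on (1), and their article uses two different embeddings of $\mathcal U$ in $\mathcal M$. To count tries, they list the columns in pre-order. By the cycle lemma [5], every matrix then has exactly one rotation that encodes a trie. To index tries, they list the columns in co-lexicographic order, which gives the XBWT [6, 15].

Thus the XBWTs also form a $1/n$ fraction of $\mathcal M$, but rotations no longer explain why. For instance, no rotation of the matrix with rows $1010$ and $1000$ is an XBWT. This raises a question that we have not found in the literature: *what takes the place of the cycle lemma for the XBWT?*

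For strings, the sequences that are not a Burrows–Wheeler transform are well studied [4, 11]. They encode multisets of necklaces through the Gessel–Reutenauer bijection [9], which leads to the bijective transform of Gil and Scott [10]. In that setting every column holds exactly one $1$. In $\mathcal M$ the rows are chosen independently, and our main proof uses this freedom.

**Our contribution.** We first show that every matrix of $\mathcal M$ encodes a trie with a marked node, the XBWTs being those in which the root is marked (Theorem 3.1). This bijection combines Joyal's proof of Cayley's formula [13] with the use of Lyndon factors in [10].

Our main result concerns where the ones of an XBWT lie. An *inversion* is a $0$ together with a later $1$ in the same row. We prove (Theorem 4.1) that

$$\sum_{\mathcal T\in\mathcal U}q^{\operatorname{inv}(\operatorname{XBWT}(\mathcal T))}=\frac1{1+q+\dots+q^{n-1}}\prod_c\binom n{n_c}_q .$$

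Equivalently, $\mathcal M$ can be partitioned into classes of $n$ matrices with consecutive inversion numbers, each class starting with its only XBWT. We also refine this identity by the string reaching the marked node.

Counting inversions amounts to weighting the columns geometrically. We show that no other positive column weights make the weighted fraction of XBWTs independent of the symbol distribution (Proposition 4.7).

The polynomials above are not new. Up to powers of $q$, they appear in the theory of diagonal harmonics [8]. For $\sigma=2$ they refine MacMahon's $q$-Catalan numbers, which count ballot sequences by major index and, by a result of Andrews, certain partitions by size (see [17, Section 3]). To our knowledge, their connection with tries and the co-lexicographic order is new.

Finally, we extend the identity to tries with prescribed $k$-th order statistics (Theorem 5.1). At $q=1$ this is a tree analogue of Whittle's formula [19], and that special case can also be derived from known results on multitype trees [2, 12]. It supplies the exact correction to Prezza's $k$-th order formula [15], which Carfagna and Tosoni observed to overcount.

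Section 2 fixes the notation. Sections 3 and 4 contain the bijection and the main result. Section 5 treats higher orders, and Section 6 concludes.

## 2 Notation

**Strings and matrices.** The alphabet $\Sigma$ is totally ordered and has size $\sigma$. The extra symbol $\#$ is smaller than all others. We write $\epsilon$ for the empty string and $\bar u$ for the reverse of $u$. Logarithms in entropies are in base 2.

Columns are numbered $0,\dots,n-1$, and $\operatorname{inv}(M)$ is the total number of inversions in the rows of $M$. We put $[m]_q=1+q+\dots+q^{m-1}$ and, for an integer interval $I$, $\omega(I)=\sum_{x\in I}q^x$. The Gaussian coefficient $\binom mj_q=\prod_{i=1}^j[m-j+i]_q/[i]_q$ counts by inversions the bitvectors of length $m$ with $j$ ones.

**Tries.** We identify a node with the string reaching it from the root. The sets $\mathcal U$ and $\mathcal M$ refer to a fixed distribution with $\sum_c n_c=n-1$. The co-lexicographic position of a node $u$ is $\operatorname{pos}_{\mathcal T}(u)$, with the root at position $0$. The matrix $\operatorname{XBWT}(\mathcal T)$ has a $1$ in row $c$ and column $\operatorname{pos}_{\mathcal T}(u)$ exactly when $uc\in\mathcal T$. We write $\operatorname{inv}(\mathcal T)$ for its number of inversions.

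**Necklaces.** By a *necklace* we mean the rotation class of a primitive string. Its least rotation is a *Lyndon word*. Every string factors uniquely as a non-increasing sequence of Lyndon words [14].

A *diagram* is a sequence of symbols $b_1\le\dots\le b_t$ with a permutation $\tau$ of $\{1,\dots,t\}$ such that $\tau(j)<\tau(j+1)$ whenever $b_j=b_{j+1}$.

**Lemma 2.1** ([9, Section 3]). *Reading $b_jb_{\tau(j)}b_{\tau^2(j)}\cdots$ once around each cycle of $\tau$ is a bijection from diagrams to finite multisets of necklaces.*

**Parent maps.** Split $\{1,\dots,n-1\}$ into consecutive intervals $I_c$ of lengths $n_c$, in alphabet order. Put $\lambda(x)=c$ for $x\in I_c$, and $\lambda(0)=\#$. The *parent map* $p_M$ of $M\in\mathcal M$ sends the $j$-th element of $I_c$ to the position of the $j$-th $1$ in row $c$. Thus matrices correspond to maps $\{1,\dots,n-1\}\to\{0,\dots,n-1\}$ that are strictly increasing on each $I_c$. For $x\ne y$,

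$$x<y\iff \lambda(x)<\lambda(y),\ \text{ or }\ \lambda(x)=\lambda(y)\text{ and }p_M(x)<p_M(y). \tag{2}$$

The *graph* of $M$ has an edge labeled $\lambda(x)$ from $p_M(x)$ to $x$ for every $x\neq0$. Rule (2) is also the recursive definition of the co-lexicographic order. Hence the graph of $\operatorname{XBWT}(\mathcal T)$ is $\mathcal T$. Conversely, an acyclic graph is a trie numbered in co-lexicographic order. This gives a standard fact.

**Remark 2.2.** *A matrix $M\in\mathcal M$ is an XBWT if and only if $p_M$ has no cycle.*

In the example of Section 1, the first row of every rotation is $1010$ or $0101$, so $p_M(2)=2$ or $p_M(1)=1$.

The points on cycles of $p_M$, listed in increasing order, form a diagram. The cycles therefore spell a multiset of necklaces. Let $\ell_1\ge\dots\ge\ell_h$ be their Lyndon words. The *cycle string* $\operatorname{cyc}(M)$ is the reverse of $\ell_1\cdots\ell_h$, and it determines this multiset.

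## 3 On the matrices that are not an XBWT

This section gives a meaning to every matrix of $\mathcal M$.

**Theorem 3.1.** *There is an explicit bijection $\Phi$ from $\mathcal M$ to the pairs $(\mathcal T,u)$ with $\mathcal T\in\mathcal U$ and $u\in\mathcal T$. If $\Phi(M)=(\mathcal T,u)$, then $u=\operatorname{cyc}(M)$. Moreover, $\Phi(\operatorname{XBWT}(\mathcal T))=(\mathcal T,\epsilon)$.*

*Proof.* Let $z_i$ be the point of the $i$-th cycle from which $p_M$ reads $\ell_i$. Index equal words so that $z_i<z_{i+1}$ when $\ell_i=\ell_{i+1}$, and put $z_0=0$. For all $i\ge1$ simultaneously, redirect the edge entering $z_i$ to $z_{i-1}$, keeping its source and label.

Walking upwards from $z_{i-1}$ now reads $\ell_i$ and arrives at $z_i$. Every node reaches some $z_i$, so the new graph is a tree rooted at $z_h$. The labels leaving each node are unchanged, so this tree is a trie $\mathcal T\in\mathcal U$. Its node $z_0$ is the string $u=\operatorname{cyc}(M)$. Define $\Phi(M)=(\mathcal T,u)$.

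By (1), it suffices to prove injectivity. Given $(\mathcal T,u)$, the Lyndon factorization of $\bar u$ locates $z_0,\dots,z_h$, so we can undo the redirection. It remains to recover the numbering of the nodes.

To compare $x\ne y$, apply (2) repeatedly. While their labels agree, the two nodes stay distinct. If the labels ever differ, the comparison is settled. Otherwise both walks enter cycles, and at some later step the first is at a node $z_i$. The second then reads $\ell_i\ell_i\cdots$, so by primitivity it is at a node $z_j$ with $\ell_j=\ell_i$ and $j\ne i$. In this case $x<y$ if and only if $i<j$. ∎

When $\mathcal T$ is a path and $u$ is its leaf, columns $1,\dots,n-1$ of $\Phi^{-1}(\mathcal T,u)$ spell the bijective transform [10] of $\bar u$.

## 4 On the number of tries with a given number of inversions

The goal of this section is the following theorem.

**Theorem 4.1.** *For every symbol distribution,*

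$$\sum_{\mathcal T\in\mathcal U}q^{\operatorname{inv}(\mathcal T)}=\frac1{[n]_q}\prod_{c\in\Sigma}\binom n{n_c}_q. \tag{3}$$

*Moreover, for every string $u$,*

$$\sum_{\mathcal T\in\mathcal U:\ u\in\mathcal T}q^{\operatorname{inv}(\mathcal T)+\operatorname{pos}_{\mathcal T}(u)}=\sum_{M\in\mathcal M:\ \operatorname{cyc}(M)=u}q^{\operatorname{inv}(M)}. \tag{4}$$

The table shows the case $n_a=2$, $n_b=1$, where (3) equals $1+q+2q^2+q^3+q^4$. The pre-order matrices have a different distribution.

| Non-root nodes | Row $a$ | Row $b$ | XBWT inversions | Pre-order inversions |
|---|---|---|---|---|
| $a,aa,b$ | 1100 | 1000 | 0 | 0 |
| $a,aa,ab$ | 1100 | 0100 | 1 | 1 |
| $a,aa,aab$ | 1100 | 0010 | 2 | 2 |
| $a,b,ba$ | 1001 | 1000 | 2 | 1 |
| $a,ab,aba$ | 1001 | 0100 | 3 | 2 |
| $b,ba,baa$ | 0011 | 1000 | 4 | 2 |

The bijection $\Phi$ proves (4) at $q=1$ but does not preserve the exponents. For $\mathcal T=\{\epsilon,a,b\}$ and $u=a$, the exponent on the left is $1$, while $\Phi^{-1}(\mathcal T,u)$ has two inversions. We therefore use a different operation, in a setting general enough for Section 5.

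### 4.1 Erasing cycles

**Definition 4.2 (Interval system).** An *interval system* is a finite ordered alphabet $\mathcal B$ with non-empty integer intervals $I_b,J_b$ for each $b\in\mathcal B$, such that:

1. the intervals $I_b$ are pairwise disjoint and ordered as $\mathcal B$;
2. $|I_b|\le|J_b|$ for every $b$;
3. for all $a,b$, the interval $I_a$ is contained in $J_b$ or disjoint from it.

A *configuration* is a map $p$ on $\bigcup_b I_b$ whose restriction to each $I_b$ is strictly increasing with values in $J_b$.

The image $p(I_b)$ is a bitvector indexed by $J_b$. Let $\operatorname{inv}(p)$ be the total number of inversions in these bitvectors. As before, the cycles of $p$ spell a multiset $\mathcal N(p)$ of necklaces over $\mathcal B$.

Call a necklace *admissible* if $I_a\subseteq J_b$ whenever $a$ cyclically follows $b$ in it. By condition 3, all necklaces of $\mathcal N(p)$ are admissible. For a multiset $N$ of necklaces, $\kappa(N)=(\kappa_b)_b$ counts the occurrences of each symbol in $N$.

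The *displacement* of $x$ is $p(x)-x$. A map is a configuration exactly when, on each $I_b$, its displacements are non-decreasing and lie in

$$D_b=[\min J_b-\min I_b,\ \max J_b-\max I_b].$$

Hence **a configuration is the same as a choice, for each $b$, of a multiset of $|I_b|$ elements of $D_b$.**

Let $d(p)$ be the sum of all displacements. For $x\in I_b$, exactly $p(x)-x-\min D_b$ zeros precede the $1$ at position $p(x)$. Therefore

$$d(p)=\operatorname{inv}(p)+\sum_b|I_b|\min D_b. \tag{5}$$

The multisets of $m$ elements of $D_b$, counted by their sum, have generating function

$$h_b(m)=q^{m\min D_b}\binom{m+|J_b|-|I_b|}{m}_q.$$

Put $h_b(m)=0$ for $m<0$, and $F(\kappa)=\prod_bh_b(|I_b|-\kappa_b)$.

The displacements along a cycle sum to zero. The next proof shows that we can erase them, without recording their positions or values, and still put them back in exactly one way.

**Lemma 4.3 (Erasure).** *For every finite multiset $N$ of admissible necklaces,*

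$$\sum_{p:\ N\subseteq\mathcal N(p)}q^{d(p)}=F(\kappa(N)).$$

*Proof.* Let $m_b=|I_b|-\kappa_b(N)$. If some $m_b$ is negative, both sides vanish, so assume otherwise. Let $(b_1,\dots,b_t;\tau)$ be the diagram of $N$. An *occurrence* of $N$ in $p$ is a sequence $x_1<\dots<x_t$ with $x_j\in I_{b_j}$ and $p(x_j)=x_{\tau(j)}$. By Lemma 2.1, an occurrence exists if and only if $N\subseteq\mathcal N(p)$.

Given an occurrence, delete the displacement $x_{\tau(j)}-x_j$ from the multiset of $b_j$, for every $j$. This leaves a tuple $\rho(p)$ of multisets of sizes $m_b$, whose total sum is still $d(p)$. We prove that $\rho$ is a bijection onto all tuples of multisets of $m_b$ elements of $D_b$, which gives the lemma.

*The map $\rho$ is well defined.* Let $x,x'$ be two occurrences in $p$, and put $\delta_j=x'_j-x_j$. Since $p$ is strictly increasing on the interval $I_{b_j}$, the inequality $\delta_j>0$ implies $\delta_{\tau(j)}\ge\delta_j$, and $\delta_j<0$ implies $\delta_{\tau(j)}\le\delta_j$. Thus $\delta$ is constant on each cycle of $\tau$, and both occurrences have the same displacements.

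*A fixed-point equation.* Fix a tuple $e$, with multisets $e_{b,1}\le\dots\le e_{b,m_b}$. Put $e_{b,0}=-\infty$ and $e_{b,m_b+1}=+\infty$. The integer intervals

$$[\,y+e_{b,y},\ y+e_{b,y+1}\,],\qquad y=0,\dots,m_b,$$

are non-empty and partition $\mathbb Z$ from left to right. Let $g_b(z)$ be the index $y$ of the interval containing $z$. Then $g_b(z+1)-g_b(z)\in\{0,1\}$. Define $s_j=\min I_{b_j}+|\{i<j:b_i=b_j\}|$ and

$$G(x)_j=s_j+g_{b_j}(x_{\tau(j)}-s_j).$$

The equation $G(x)=x$ says that, for every $j$, the number $y_j=x_j-s_j$ lies in $[0,m_{b_j}]$ and satisfies

$$e_{b_j,y_j}\le x_{\tau(j)}-x_j\le e_{b_j,y_j+1}. \tag{6}$$

*The map $\rho$ is injective.* Suppose that $\rho(p)=e$ and that $x$ is an occurrence in $p$. Exactly $y_j$ points of $I_{b_j}$ outside the occurrence precede $x_j$. Displacements are non-decreasing, so (6) holds and $G(x)=x$.

Now let $x,x'$ be any two fixed points of $G$, and put $\delta=x'-x$. As $g_b$ has increments $0$ or $1$, each $\delta_j$ lies between $0$ and $\delta_{\tau(j)}$. Going around a cycle of $\tau$ shows that $\delta$ is constant on it. So $e$ determines the deleted displacements $x_{\tau(j)}-x_j$, and hence determines $p$.

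*The map $\rho$ is surjective.* The map $G$ is monotone for the coordinatewise order. It sends the finite box $\prod_j[s_j,s_j+m_{b_j}]\subseteq\prod_jI_{b_j}$ to itself. Its iterates from the least point $s$ therefore increase to a fixed point $x$.

We claim that $x_1<\dots<x_t$. The sequence $s$ is strictly increasing, so it suffices to show that $G(v)$ is strictly increasing whenever $v$ is. If $b_j<b_{j+1}$, then $G(v)_j<G(v)_{j+1}$ by condition 1. If $b_j=b_{j+1}$, then $s_{j+1}=s_j+1$ and $v_{\tau(j+1)}\ge v_{\tau(j)}+1$. The argument of $g_{b_j}$ does not decrease, so $G(v)_{j+1}\ge G(v)_j+1$.

Set $p(x_j)=x_{\tau(j)}$, and give the remaining $m_b$ points of each $I_b$ the displacements $e_{b,1},\dots,e_{b,m_b}$ in order. All images of $I_b$ lie in $J_b$. For the points $x_j$ this holds by admissibility, and for the others because their displacements lie in $D_b$.

It remains to check that $p$ increases strictly between consecutive points of $I_b$. If both belong to $x$, this follows from the definition of a diagram. If neither does, it follows from the order of $e$. If exactly one does, it follows from (6). Hence $p$ is a configuration with occurrence $x$, and $\rho(p)=e$. ∎

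### 4.2 Counting the configurations without cycles

For a multiset $N$ of admissible necklaces, Lemma 4.3 gives

$$\sum_{p:\ \mathcal N(p)=N}q^{d(p)}=\sum_E(-1)^{|E|}F(\kappa(N)+\kappa(E)), \tag{7}$$

where $E$ ranges over finite sets of distinct admissible necklaces. Indeed, a configuration containing $N$ is counted on the right once for each subset $E$ of the support of $\mathcal N(p)-N$. The signs cancel unless that support is empty.

For empty $N$, we evaluate (7) with the classical expansion of a determinant as a product over primitive cycles (see [7]).

**Lemma 4.4.** *Let $z_b=\omega(I_b)/\omega(J_b)$. Let $Z$ be the matrix with $Z_{b,a}=z_b$ if $I_a\subseteq J_b$, and $Z_{b,a}=0$ otherwise. Then*

$$\sum_{p\text{ without cycles}}q^{\operatorname{inv}(p)}=\det(\mathrm{Id}-Z)\prod_b\binom{|J_b|}{|I_b|}_q.$$

*Proof.* First regard the $z_b$ as indeterminates. As formal power series,

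$$\sum_E(-1)^{|E|}z^{\kappa(E)}=\prod_{\nu\text{ admissible}}\bigl(1-z^{\kappa(\nu)}\bigr)=\det(\mathrm{Id}-Z),$$

since the last two expressions both have formal logarithm $-\sum_{j\ge1}\operatorname{tr}(Z^j)/j$. Thus, for empty $N$, the right side of (7) is obtained from the determinant by replacing each monomial $z^\kappa$ with $F(\kappa)$.

Each $z_b$ occurs in only one row, so only vectors $\kappa\in\{0,1\}^{\mathcal B}$ appear. Moreover,

$$\frac{h_b(|I_b|-1)}{h_b(|I_b|)}=q^{\min I_b-\min J_b}\,\frac{[\,|I_b|\,]_q}{[\,|J_b|\,]_q}=\frac{\omega(I_b)}{\omega(J_b)}.$$

So $F(\kappa)=F(0)z^\kappa$ for these vectors, at the stated values of $z_b$. Dividing by the power of $q$ given by (5) completes the proof. ∎

*Proof of Theorem 4.1.* Discard the symbols with $n_c=0$. If $u$ contains one of them, both sides of (4) vanish. Take the intervals $I_c$ of Section 2 and $J_c=[0,n-1]$. The configurations are the parent maps of $\mathcal M$. All columns of $Z$ are equal, so

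$$\det(\mathrm{Id}-Z)=1-\sum_c\frac{\omega(I_c)}{[n]_q}=1-\frac{q+\dots+q^{n-1}}{[n]_q}=\frac1{[n]_q}.$$

Lemma 4.4 and Remark 2.2 give (3).

For (4), add the symbol $\#$ with $I_\#=\{0\}$ and $J_\#=[0,n-1]$. A configuration of this larger system is a matrix $M$ with a value $v=p(0)$, and its total displacement is $d(p_M)+v$. Its multiset of necklaces is $\{\#\bar u\}$ exactly when $M$ is the XBWT of a trie whose node at position $v$ is $u$.

Apply (7) to this multiset. Sets $E$ in which $\#$ occurs contribute zero. For the other sets, the factor of $\#$ is $h_\#(0)=1$. The result is

$$\sum_E(-1)^{|E|}F(\kappa(u)+\kappa(E)),$$

where $E$ and $F$ refer to the original system and $\kappa(u)$ counts the symbols of $u$. This is also what (7) gives in the original system for the Lyndon factors of $\bar u$. By (5), identity (4) follows. ∎

**Corollary 4.5 (Graded cycle lemma).** *The set $\mathcal M$ can be partitioned into classes, one for each $\mathcal T\in\mathcal U$, such that the class of $\mathcal T$ consists of $\operatorname{XBWT}(\mathcal T)$ and $n-1$ further matrices, with $\operatorname{inv}(\mathcal T)+1,\dots,\operatorname{inv}(\mathcal T)+n-1$ inversions.*

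*Proof.* Let $U_i$ be the number of XBWTs with $i$ inversions. By (3), exactly $U_{i-1}+\dots+U_{i-n+1}$ other matrices have $i$ inversions. Assign one to each trie counted by this sum. ∎

### 4.3 Comparison with other orders and weights

A *missing child* of $\mathcal T$ is a string $uc\notin\mathcal T$ with $u\in\mathcal T$ and $c\in\Sigma$. Let $\operatorname{Inv}(\mathcal T)$ count the pairs formed by a missing child and a co-lexicographically larger node.

**Corollary 4.6.** *Summing over all tries with $n$ nodes over $\Sigma$,*

$$\sum_{\mathcal T}q^{\operatorname{Inv}(\mathcal T)}=\frac1{[n]_q}\binom{\sigma n}{n-1}_q.$$

*Proof.* The strings $uc$ with $u\in\mathcal T$ are ordered first by $c$ and then by $\operatorname{pos}_{\mathcal T}(u)$. So $\operatorname{Inv}(\mathcal T)$ counts the inversions of the concatenated rows of the XBWT. The number of inversions between different rows is constant on $\mathcal M$. Hence, by (3), the tries of $\mathcal U$ contribute $1/[n]_q$ times the inversion polynomial of the concatenated matrices of $\mathcal M$. Over all distributions, these concatenations are all the bitvectors of length $\sigma n$ with $n-1$ ones. ∎

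For $\sigma=2$ this is MacMahon's $q$-Catalan number $\binom{2n}n_q/[n+1]_q$. If the same pairs are compared lexicographically, they are the inversions of the ballot sequence produced by a pre-order visit, and one obtains the Carlitz–Riordan numbers [17, Section 3]. For $n=3$, the two polynomials are $1+q^2+q^3+q^4+q^6$ and $1+q+2q^2+q^3$, respectively.

Next we show why inversions are the right statistic. Given positive column weights $\gamma_0,\dots,\gamma_{n-1}$, draw $M\in\mathcal M$ with probability proportional to $\prod_x\gamma_{p_M(x)}$.

**Proposition 4.7.** *The probability that $M$ is an XBWT is the same for all alphabets and all distributions with $\sum_cn_c=n-1$ if and only if $\gamma$ is a geometric sequence.*

*Proof.* If $\gamma_x=\gamma_0q^x$, the probability is $1/[n]_q$ by (3).

For the converse, normalise so that $\sum_x\gamma_x=1$. For $1\le x,y<n$, let $A_{x,y}=\mathbf 1[p_M(x)=y]$. Then $\det(\mathrm{Id}-A)$ is $1$ if $p_M$ is acyclic and $0$ otherwise. When every symbol occurs once, the rows of $A$ are independent, and multilinearity gives the probability $1-\sum_{y\ge1}\gamma_y=\gamma_0$.

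Now let one symbol have interval $\{i,i+1\}$, with $1\le i\le n-2$, and let all others occur once. Put $O=\{1,\dots,n-1\}\setminus\{i,i+1\}$ and $s=\gamma_0+\gamma_i+\gamma_{i+1}$. Condition on $p_M(i)=y<y'=p_M(i+1)$. After averaging the rows in $O$, the $O\times O$ block has determinant $s$. Its Schur complement gives the conditional probability

$$P(y,y')=s\bigl[(1-\phi_i(y))(1-\phi_{i+1}(y'))-\phi_{i+1}(y)\phi_i(y')\bigr],$$

where $\phi_v(y)=\mathbf 1[y=v]+\mathbf 1[y\in O]\,\gamma_v/s$. Its value is:

- $0$ if $y=i$ or $y'=i+1$;
- $s$ if $y=0$ and $y'=i$;
- $\gamma_0+\gamma_i$ if $y=0$ and $y'\in O$;
- $\gamma_0$ in all other cases.

Consequently,

$$\sum_{y<y'}\gamma_y\gamma_{y'}\bigl(P(y,y')-\gamma_0\bigr)=\gamma_0\bigl[\gamma_i(\gamma_1+\dots+\gamma_i)-\gamma_{i+1}(\gamma_0+\dots+\gamma_{i-1})\bigr].$$

By hypothesis this vanishes for every $i$. Induction on $i$ gives $\gamma_{i+1}/\gamma_i=\gamma_1/\gamma_0$. ∎

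## 5 Higher-order worst-case entropy of a trie

Fix a trie $\mathcal T$ and $k\ge0$. As in [1], the *context* of a node $u$ consists of the last $k$ symbols of $\#^ku$. Let $W$ be the set of contexts that occur. Let $n_w$ count the nodes with context $w$, and let $n_{w,c}$ count those among them with a child labeled $c$. We denote by $\mathcal U_k(\mathcal T)$ the set of tries with the same numbers $n_{w,c}$ as $\mathcal T$.

The *context graph* has vertex set $W$. For each pair with $n_{w,c}>0$, it has an arc $(w,c)$ from $w$ to the length-$k$ suffix of $wc$. The number $n_w$ is the sum of the counts of the arcs entering $w$, plus one if $w=\#^k$. Thus $n_w$ is also constant on $\mathcal U_k(\mathcal T)$.

In co-lexicographic order, the nodes with context $w$ occupy an interval $J_w$, and their children labeled $c$ occupy an interval $I_{w,c}$. These intervals depend only on the counts. Let $\operatorname{inv}_k$ count the XBWT inversions whose two columns lie in the same $J_w$. It differs from $\operatorname{inv}$ by a constant on $\mathcal U_k(\mathcal T)$. Finally, put

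$$\mathcal A(q)=\sum_S\ \prod_{(w,c)\in S}\omega(I_{w,c}),$$

where $S$ ranges over the spanning trees of the context graph directed away from $\#^k$.

**Theorem 5.1.** *For every trie $\mathcal T$ and every $k\ge0$,*

$$\sum_{\mathcal T'\in\mathcal U_k(\mathcal T)}q^{\operatorname{inv}_k(\mathcal T')}=\mathcal A(q)\prod_{w\in W}\frac1{\omega(J_w)}\prod_{c\in\Sigma}\binom{n_w}{n_{w,c}}_q.$$

*Proof.* Use the arcs as symbols, giving $(w,c)$ the intervals $I_{w,c}$ and $J_w$. Each $J_w$ is the disjoint union of the intervals $I_e$ of the arcs $e$ entering $w$, together with $\{0\}$ if $w=\#^k$. So this is an interval system. For fixed $c$, the $I_{w,c}$ partition $I_c$ in the same order as the $J_w$. Hence every configuration is a parent map.

Every trie of $\mathcal U_k(\mathcal T)$ gives an acyclic configuration. Conversely, in the trie of an acyclic configuration, induction on depth shows that each node of $J_w$ has context $w$. That trie therefore belongs to $\mathcal U_k(\mathcal T)$.

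It remains to evaluate the determinant of Lemma 4.4. Write $Z=XY$, where $X_{e,w}=z_e\mathbf 1[e\text{ leaves }w]$ and $Y_{w,e}=\mathbf 1[e\text{ enters }w]$. Then $\det(\mathrm{Id}-Z)=\det(\mathrm{Id}-YX)$. Multiplying column $w$ of $\mathrm{Id}-YX$ by $\omega(J_w)$ gives the matrix

$$K_{w',w}=\mathbf 1[w=w']\,\omega(J_w)-\sum_{e:\,w\to w'}\omega(I_e).$$

This is the in-degree Laplacian of the context graph with arc weights $\omega(I_e)$, with $1$ added to the diagonal entry of $\#^k$. The Laplacian is singular, so $\det K$ is its minor obtained by deleting the row and column of $\#^k$. By the matrix-tree theorem [18], this minor is the total weight $\mathcal A(q)$ of the spanning trees directed away from $\#^k$. ∎

Setting $q=1$ gives the *$k$-th order worst-case entropy*

$$\mathcal H_k^{wc}(\mathcal T):=\log|\mathcal U_k(\mathcal T)|=\sum_{w,c}\log\binom{n_w}{n_{w,c}}-\sum_w\log n_w+\log\mathcal A(1).$$

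The first sum is the formula of [15], and the other two terms are its exact correction. For $k=0$ we recover the worst-case entropy of [1].

The empirical entropy of [1] is given by $n\mathcal H_k(\mathcal T)=\sum_{w,c}n_wH(n_{w,c}/n_w)$, where $H$ is the binary entropy function. Their comparison of the two entropies extends to every order.

**Corollary 5.2.** *If the context graph has $m$ arcs, then*

$$n\mathcal H_k(\mathcal T)-(2m+1)\log(n+1)\le\mathcal H_k^{wc}(\mathcal T)\le n\mathcal H_k(\mathcal T).$$

*Proof.* We use $aH(b/a)-\log(a+1)\le\log\binom ab\le aH(b/a)$ [3, Eq. 11.40]. The upper bound follows because there are $\prod_{w,c}\binom{n_w}{n_{w,c}}$ configurations in total. For the lower bound, only $m$ pairs $(w,c)$ contribute, $|W|\le m+1$, and $\mathcal A(1)$ is a positive integer because $\mathcal T\in\mathcal U_k(\mathcal T)$. ∎

Suppose that $2\le\sigma\le n^\varepsilon$ and $k\le\max\{0,\alpha\log_\sigma n-2\}$, for constants $\alpha,\varepsilon<1$. Then $m\le2\sigma^{k+1}=o(n/\log n)$. In this range, the $n\mathcal H_k+o(n)$-bit index of [1] is within $o(n)$ bits of the worst-case optimum on every class $\mathcal U_k(\mathcal T)$.

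## 6 Conclusions

Although rotations do not single out the XBWTs, two forms of the cycle lemma survive in co-lexicographic order. Every matrix encodes one trie with a marked node, and the inversion polynomial of all matrices is $[n]_q$ times that of the XBWTs. The second fact follows from the possibility of erasing cycles and restoring them uniquely, which also counts the tries with given statistics of any order.

Our explicit bijection does not preserve the exponents in (4), and the partition of Corollary 4.5 is obtained by counting. We leave open the problem of finding a direct bijection that proves (4).
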